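# A Note on the Delay Needed to Attain the Maximum Flow Through a Noiseless Network

Claude

*Autonomous unpublished manuscript*

*Summary*—The branches of a two-terminal network are taken to be noiseless channels with finite alphabets of different sizes. We ask whether the minimum cut-set value can be attained exactly at a finite block length. The main result is that it can if all branches are two-directional, each being limited only in the number of different conversations it may carry. Any block length above a constant times the minimum cut-set value suffices, the constant depending only on the graph. On a bridge of five branches this order of growth is necessary. With one-directional branches every finite block length may fail, but in a fixed network, at large block length $n$, it is enough to let $O(\log n)$ bits travel against the arrows.

SUPPOSE that each branch $e$ of a connected network with terminals $s$ and $t$ is a noiseless channel with $q_e\ge2$ letters. We call $q_e$ the *size* of the branch. Its capacity is $\log q_e$, all logarithms being to base two. Let $Q$ be the least product of sizes over a cut-set, and let $V=\log Q$. By the theorem of Elias, Feinstein, and Shannon,¹ information can be sent at rates approaching $V$. Those authors caution that the recoding at the nodes may call for arbitrarily large delays. When there is no noise the difficulty is arithmetical, since a block of ternary letters, for instance, is never worth a whole number of binary letters. The question is whether some finite delay is nevertheless enough to reach $V$ itself.

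A *procedure* is a fixed list of steps, each naming a branch and a direction. At each step the sending node transmits a symbol determined by its own input, if any, and by what it has received. A blank counts as a symbol. The *record* of a branch is the sequence of all symbols crossing it in either direction. The procedure has *block length* $n$ if at most $q_e^n$ different records occur on each branch $e$.² Let $M_n$ be the largest number of messages that can be sent from $s$ to $t$ without error at block length $n$.

```
          a
     A  / | \  B
       /  |  \
      s   |W  t
       \  |  /
     B  \ | /  A
          b

        Fig. 1
```

In Fig. 1, take $A=3$, $B=2$, $W=4$, so that $Q=6$. Let $a$ receive $x\in\{0,1,2\}$ and let $b$ receive $y\in\{0,1\}$. Node $a$ tells $b$ whether $x=2$. If not, both forward their letters. If so, $b$ sends $y$ to $a$, which forwards it, while $b$ forwards the letter 2. Thus $M_1=6$. This example is due to Cui, Ji, Yu, and Zeng.³

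*Theorem 1:* For every graph there is a constant $K$ such that, if all branches are two-directional, then whatever their sizes,

$$M_n=Q^n\qquad\text{for every } n\ge KV .$$

For the graph of Fig. 1 there are sizes, with $V$ arbitrarily large, such that $M_n<Q^n$ for every $n\le V/5$.

Rounding the flow on each path shows that $M_n/Q^n\to1$, so the point of the theorem is that not one message need be lost. Equality is known when all sizes are powers of one integer, and when there is an acyclic maximum flow whose branch values are logarithms of integers. These cases are recorded by Cui, Freedman, Sattath, Stong, and Minton⁴ in their study of tensor networks, where the nodes are given arbitrary tensors and rank replaces the number of messages. Attaining the cut-set bound in rank is a weaker requirement than ours. For that problem there are asymptotic results³ ⁵ and exact results for the bridge.⁶ We know of no earlier general equality for procedures. The first step of our proof, dividing the network along a minimum cut-set, is taken from Elias, Feinstein, and Shannon.

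That $M_n\le Q^n$ is immediate. By induction on the steps, the records on a cut-set determine everything seen by $t$. Different messages must therefore give different sets of records there.

For the positive assertion we allow several inputs and outputs. Node $v$ is given one of $A_v$ inputs and must produce one of $B_v$ outputs, where $\prod A_v=\prod B_v$. An *exact transfer* is a procedure, with at most $q_e$ records on each branch $e$, that maps the tuples of inputs one-to-one onto the tuples of outputs. For a set $S$ of nodes, let $q(S)$ be the product of the sizes of the branches leaving $S$, and define its *margin* as

$$\mu(S)=q(S)\prod_{v\in S}B_v/A_v .$$

*Theorem 2:* For every graph with two-directional branches there is a constant $C$ such that an exact transfer exists whenever, for some $L\ge2$ and $0<\delta\le1$,

1) every margin is either equal to 1 or at least $1+\delta$;
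2) every $q_e$, and every $A_v$ and $B_v$ other than 1, is at least $(L/\delta)^C$ and at most $2^L$.

To deduce the first part of Theorem 1, lower to $Q$ any size that exceeds it. Then use sizes $q_e^n$, with $A_s=B_t=Q^n$ and all other inputs and outputs equal to 1. Each margin is the $n$th power of a fraction which is at least 1 and has denominator $Q$. We may therefore take $\delta=2^{-V}$ and $L=nV$. Condition 2 holds once $2^n\ge(nV2^V)^C$, and this is so for $n\ge KV$.

We prove Theorem 2 by induction on the number of nodes, one node being trivial. Suppose a nonempty proper set $S$ has margin 1. Cut each branch leaving $S$, making it an extra factor $q_e$ of the output at its end in $S$, and of the input at its other end. In the first part a set $T$ has margin $\mu(T)$, and in the second part it has margin $\mu(S\cup T)$. The number $L$ grows by at most a constant factor. Hence both parts have exact transfers if $C$ is large enough. We perform the first, send one symbol over each cut branch, and perform the second.

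There remains the case in which all nonempty proper sets have margin at least $1+\delta$. The graph is then connected, since a component and its complement would have reciprocal margins. We may assume that some $A_v>1$. Let there be $m$ branches, and lower each capacity by $m^{-1}\log(1+\delta)$. All margins remain at least 1. By the flow theorem for several inputs and outputs,¹ there is a real flow with inputs $\log A_v$ and outputs $\log B_v$ whose magnitudes satisfy

$$2^{f_e}\le q_e(1+\delta)^{-1/m}. \tag{1}$$

From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the graph. Let $p$ be the number of its simple paths, counting both orientations and counting single nodes. Put

$$k=\lceil C_1\log(L/\delta)\rceil,\qquad \rho=4pk .$$

The constant $C_1$ will be taken large, and then $C$ much larger.

Call a node a *sender* if $A_v>1$ and a *receiver* if $B_v>1$. These are the *parties*, and a node that is both counts as two parties. Call a branch *heavy* if $f_e\ge p\rho$. A *link* is a simple path from a sender to a receiver that crosses heavy branches only in the direction of the flow. We can give each link $\ell$ a value $g_\ell\ge\rho$ so that the following hold.

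1) The values sum to $\log A_v$ at each sender and to $\log B_v$ at each receiver.
2) The values of the links through a branch sum to at most $f_e$ if the branch is heavy, and to at most $3p\rho$ otherwise.
3) The links connect all the parties.

For the first two properties, subtract $\rho$ units along every link from the flow. The inputs and outputs stay nonnegative, no heavy branch is reversed, and the other branches carry at most $2p\rho$. Decompose what is left into paths and cycles, and discard the cycles. The paths are links, and we add their amounts to the initial values $\rho$.

For the third, consider walks that respect the directions of the heavy branches. Every node can be reached from a sender. Otherwise the unreached nodes would contain no sender, yet would be joined to the rest only by heavy branches flowing out. Likewise every node reaches a receiver. Every sender reaching a given node is linked to every receiver reached from it, so these parties form a connected group. The groups of two adjacent nodes have a sender in common, and the graph is connected.

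Let $P_\ell$ be the least multiple of $4^k$ that is at least $2^{g_\ell}$. We shall construct an exact transfer in which the parties talk over the links, the intermediate nodes merely repeating, with at most

$$P_\ell\,(1+2^{-\Omega(k)}) \tag{2}$$

records on link $\ell$. This is enough. A heavy branch then has at most $2^{f_e}(1+2^{-\Omega(k)})$ records, which by (1) is at most $q_e$ for large $C_1$. Any other branch has $2^{O(k)}$ records, which is at most $q_e$ for large $C$.

Give each link the following *coordinates*: $k$ *early* bits, $k$ *late* bits, and one digit with $P_\ell/4^k$ values. A *state* assigns values to the coordinates of all links. Each coordinate is held at first by the sender of its link, and is at some time *passed* to the receiver. The coordinates a party holds form its *local state*.

A sender has slightly more local states than inputs. The excess is a fraction at most $p2^{2k-\rho}\le2^{-pk}$ of its local states. It can therefore encode its inputs so that every unused local state has all early bits zero. Each receiver likewise identifies its outputs with local states so that every unused one has all late bits zero.

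At any time, a state that arises from no tuple of inputs will be called a *hole*. At the start the holes are the union of the sets

$$H_v=\{\text{states in which sender } v \text{ has an unused local state}\}.$$

Our task is to move them onto the states unused by the receivers. We cannot simply announce when a state needs special treatment, since this might double the number of records. Instead a link will carry extra conversation only when a long string just passed over it is zero. We shall first gather the holes at a place where this happens on all links at once.

An *operation* applies a one-to-one map to the states that occur, and passes certain coordinates fixed in advance. Its symbols depend only on the state at its start. Suppose the coordinates it passes on link $\ell$ have $D_\ell$ joint values. It is *cheap* if it produces at most $D_\ell(1+2^{-\Omega(k)})$ records on each link. It is *cheap both ways* if, in addition, it can be undone at such a cost, the same coordinates being passed back. A succession of $O(1)$ cheap operations is cheap.

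While only early bits have been passed, call a set of states *elementary* if it is a Boolean combination of $O(1)$ conditions of two kinds: that specified early bits have specified values, or that the late bits and digits of one sender lie in a specified set. An elementary set is a disjoint union of $O(1)$ products of sets of local states. Membership in it can thus be decided from $O(1)$ bits supplied by each party. A map that permutes and complements early bits on each of $O(1)$ elementary pieces takes elementary sets to elementary sets.

A *block* is a set of $\Omega(k)$ bits. We shall shorten blocks by constant factors, but only $O(1)$ times. Let $S$ now denote a connected set of parties. A set $H$ is *concentrated on* $S$ if it is elementary, depends only on coordinates held in $S$, and has a *reserve*. By a reserve we mean early bits that vanish throughout $H$, consisting of a block held by each receiver in $S$, and a block held by each sender in $S$ on each of its links.

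*Lemma 1:* Let $H$ be a set of holes, not necessarily all of them, concentrated on $S$. Let $u\notin S$ be linked to $S$. If $u$ is a sender, let a *spare* block of early bits held by $u$ be given on each of its links. Then a permutation of the states, cheap both ways, carries $H$ to a set concentrated on $S\cup\{u\}$. It depends only on coordinates held in $S\cup\{u\}$ and preserves elementary sets. It passes or changes only reserve and spare bits, and the new reserve is drawn from these.

If $u$ is a receiver, we just pass it half of a reserve block. Suppose $u$ is a sender, and fix a link from it to a receiver $w\in S$. Take $j=\Omega(k)$ at most a quarter of the length of every reserve and spare block. Select the following disjoint strings.

- On each link with both ends in $S$, a *key* of $j$ bits from the sender's reserve.
- On the link from $u$ to $w$, a string $d$ of $j$ spare bits.
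- A string $y$ made of $\lfloor j/(4p)\rfloor$ spare bits from each link of $u$.
- Strings $z$ and $y'$ from the reserve of $w$, as long as $d$ and $y$ respectively.

Let $H_0$ be the set of states that fall in $H$ when $z$ is replaced by zero. It does not depend on $z$, $d$, or $y$, and $H=H_0\cap\{z=0\}$. Pass the keys and $d$, and then apply in turn the permutations

$$\sigma:\ \text{exchange } z \text{ and } d \text{ if the state is in } H_0;$$

$$\tau:\ \text{exchange } y \text{ and } y' \text{ if } d=0 .$$

We have $\sigma H=H_0\cap\{d=0\}$, and $y'=0$ on this set. Hence $y=0$ on $\tau\sigma H$. The new reserve is $y$ together with the unselected part of the old one.

To perform $\sigma$, party $w$ must learn whether the state is in $H_0$. The parties of $S$ report toward $w$ along a spanning tree. Over a link with nonzero key only a blank is sent. Over a link with zero key, a party sends either the $O(1)$ membership bits collected so far or the news that some key is nonzero. This suffices, because all keys vanish on $H_0$. Each of these links has at most $2^j+O(1)$ records.

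To perform $\tau$, if $d$ is now zero then $w$ sends $y'$ and $u$ answers with $y$. Otherwise both send blanks. Here we use the fact that $H$ consists of holes. If the state was in $H_0$, then $z$ was nonzero, and so $d$ is now nonzero. Thus $y$ and $y'$ are sent only if the value of $d$ actually passed was zero. This link has at most $2^j+2^{j/2}$ records.

To undo the operation, pass back the keys, perform $\tau$ and then $\sigma$ in the same manner, and pass back $d$. The same states are visited in reverse order. Again $y$ and $y'$ are sent only if the value of $d$ passed is zero, so the counts are the same. This proves the lemma.

*Lemma 2:* Starting from the encoded inputs, an operation which is cheap both ways and passes only early bits makes the set of all holes concentrated on the set of all parties.

We enlarge $S$ one party at a time, acting only within it. We maintain that the holes consist of a set $H$ concentrated on $S$, together with the untouched sets $H_v$ of the senders outside $S$. At first $S$ is one sender $v$, and $H=H_v$. A receiver is added by Lemma 1.

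To add a sender $u$, apply the construction of Lemma 1 to $H$, with all early bits of $u$ spare. We must also follow the set $H_u$. Since $d=0$ on $H_u$, we have $H_u\cap H_0\subset\sigma H$, while $\sigma$ fixes the rest of $H_u$. Therefore

$$\tau\sigma(H\cup H_u)=G\cup G',\qquad G=\tau\sigma\bigl(H\cup(H_u\cap H_0)\bigr),\qquad G'=\tau H_u .$$

Both $y$ and $y'$ vanish on $H_u\cap H_0$. It follows that $G$ is concentrated on $S\cup\{u\}$, with the reserve found in Lemma 1. The set $G'$ is concentrated on $\{u,w\}$. For its reserve we take $d$, now held by $w$, and the unselected early bits of $u$. The two reserves are disjoint.

Next apply Lemma 1 repeatedly to $G'$ until it too is concentrated on $S\cup\{u\}$. For spare blocks use half of each reserve block of $G$ at the senders of $S$. The rest of the reserve of $G$ is not touched, so the image of $G$ stays concentrated on $S\cup\{u\}$.

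We now have two concentrated sets with disjoint reserves, and must find one reserve for their union. Let $x$ and $x'$ be corresponding blocks of the two reserves, trimmed to equal length. On the union, $x=0$ or $x'=0$. The party holding them interchanges the values

$$(x,x')=(c,\,0)\quad\text{and}\quad(x,x')=(10\cdots0,\;c)$$

for every string $c$ having a 1 after its first position. All other values are fixed. Afterward every bit of $x$ but the first vanishes on the union. This step needs no communication and preserves elementary sets. Doing it for all pairs of blocks completes the addition of $u$, and proves the lemma.

Our procedure begins with the operation of Lemma 2. Let $H^+$ be the resulting set of holes. Apply the same lemma to the outputs, with senders and receivers interchanged and late bits in place of early ones, and let $H^-$ be the set obtained. The procedure will end by undoing this second operation, which takes the complement of $H^-$ onto the tuples of outputs.

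Between the two, the senders must go from holding everything except certain early bits to holding only certain late bits. The set $H^+$ is a disjoint union of $O(1)$ product sets for the holdings before this passage, and $H^-$ is such a union for the holdings after it. The two sets have the same number of elements, since $\prod A_v=\prod B_v$.

*Lemma 3:* This passage can be made by a cheap operation that changes the set of holes from $H^+$ to $H^-$.

On each link, the coordinates to be passed include an early block vanishing on $H^+$ and a late block vanishing on $H^-$. Trim them to equal length and let the sender exchange their contents. We keep the name $H^+$ for its image, so that the late block now vanishes on both sets. Use half of this block as a key. On one chosen link, call the other half the *tag*.

Pass the keys. For as many rounds as there are parties, let each party report, over links with zero key only, whether it knows of a nonzero key. Every party then knows whether all keys are zero. If they are not, the state lies outside $H^+$ and $H^-$, and the remaining coordinates of the passage are passed unchanged.

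It is enough to treat the states with all keys zero by means of announcements to all parties having $L^{O(1)}$ possibilities in total. For if a key has $j=\Omega(k)$ bits, the number of records on its link is then at most $D_\ell(1+L^{O(1)}2^{-j})$. This is cheap when $C_1$ is large.

For each digit, regard its first $2^i$ values as strings of $i$ bits, with $i$ as large as possible. These bits, and the early and late bits outside the keys and tag, will be called *free*. There are $O(L)$ of them. Order each factor of the product sets making up $H^+$ and $H^-$. If its party holds $h$ free bits, the factor has at most $2^{h+p}$ elements. Cut it into $O(L)$ intervals whose lengths are powers of two not exceeding $2^h$. Each of $H^+$ and $H^-$ is thereby divided into at most $N=L^{O(1)}$ *boxes*.

We next pair boxes of equal volume from the two collections. Go through the volumes $2^i$ in decreasing order. At each, pair off as many boxes as possible, and halve the unpaired ones of that volume by bisecting a side. After the pairing at $2^i$, one collection has only original boxes of smaller volume left, totaling less than $N2^i$. The other has the same total, so fewer than $N$ boxes are halved. At volume 1 nothing is left over. We obtain $O(NL)$ pairs $(X,Y)$, with the $X$'s partitioning $H^+$ and the $Y$'s partitioning $H^-$.

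By a *cube* we mean a set of states in which the keys are zero, the tag is fixed, certain chosen free bits are arbitrary, and the other free bits are zero. For each pair $(X,Y)$, take cubes $Z_0,\dots,Z_r$ of the same volume, with $r=O(L)$, as follows.

1) Before the passage, each party has as many local states in $Z_0$ as in $X$.
2) After the passage, each party has as many local states in $Z_r$ as in $Y$.
3) The chosen bits of consecutive cubes differ by the replacement of one bit by another.

There are $L^{O(1)}$ cubes in all, so we can give them distinct nonzero tags. They are then disjoint from one another and from $H^+$ and $H^-$.

The holder of the tag announces which cube it names, if any, and each party announces whether its local state fits that cube. A state in $Z_0$ is moved into $X$ by a one-to-one recoding at each party. A state in $Z_i$, with $i\ge1$, is moved into $Z_{i-1}$, which requires announcing one bit. Each state is moved at most once, and the holes are now exactly the cubes $Z_r$.

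Complete the passage. Each party now announces which sides of the boxes $Y$ contain its local state. There are only $L^{O(1)}$ possible answers, since these sides are $L^{O(1)}$ intervals in $O(1)$ ordered sets. A state in $Y$ is moved into the corresponding $Z_r$ by recoding at each party. The holes are now $H^-$, which proves Lemma 3.

The three operations together pass each coordinate once and are cheap, so (2) holds. The proof of Theorem 2 is complete.

For a fixed network and all sufficiently large $n$, the procedure can also be run with $n$ actual letters on each branch, the direction of every letter being fixed beforehand. A branch cut in the induction carries a single symbol of $n$ letters. In the parts left uncut the proper margins grow exponentially, so we may take $\delta=1$, $k=O(\log n)$, and $f_e\le n(\log q_e-\varepsilon)$ for a fixed $\varepsilon>0$. There are $O(1)$ steps, and all symbols other than passed coordinates have $O(k)$ bits. An uncut branch thus carries at most $f_e+O(\log n)$ bits, which leaves room to round every step up to a whole number of letters.

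To show that the delay in Theorem 1 cannot be shortened in order, we convert a procedure into linear algebra. Give each node a tensor indexed by the records occurring on its branches. An entry is 1 if the symbols the node sends in those records are the ones prescribed by what it receives, and 0 otherwise. The terminals have one further index, for the message sent or decoded. For each message exactly one assignment of records is consistent at every node. Summing the product of the tensors over all records therefore gives the identity matrix. In particular, the matrix formed by the inner nodes has rank at least the number of messages.

Suppose that $AB$ messages pass through Fig. 1 at block length 1, and that $\kappa=WB-A>0$. We claim that $W\kappa\ge B$. This can also be read from the rank formulas of Gesmundo, Lysikov, and Steffan,⁶ and the argument below is one step of their method. The tensors at $a$ and $b$ are maps

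$$F:\mathbb R^A\to\mathbb R^B\otimes\mathbb R^W,\qquad J:\mathbb R^W\otimes\mathbb R^B\to\mathbb R^A,$$

with $(I\otimes J)(F\otimes I)$ invertible. Hence $F$ is one-to-one and $J$ is onto. Let $\pi$ be a map onto $\mathbb R^\kappa$ whose kernel is the image of $F$, and let $\iota$ map $\mathbb R^\kappa$ onto the kernel of $J$. The image of $F\otimes I$ meets the kernel of $I\otimes J$ only in zero. It follows that

$$(\pi\otimes I)(I\otimes\iota)=\sum_{i=1}^W\pi_i\otimes\iota_i$$

is one-to-one, where $\pi_i:\mathbb R^B\to\mathbb R^\kappa$. The maps $\pi_i$ can then have no common null vector, and the claim follows.

Now take the sizes $2\beta-1$, $\beta$, and 2, so that $Q=\beta(2\beta-1)$. Block length $n$ amounts to

$$A=(2\beta-1)^n,\qquad B=\beta^n,\qquad W=2^n,$$

and $0<\kappa\le n(2\beta)^{n-1}$. The claim requires $n4^n\ge2\beta$. For large $\beta$ this fails whenever $n\le V/5$. This proves the second part of Theorem 1.

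Neither $\delta$ nor $L$ can be omitted from Theorem 2. With $B=W+1$ and $A=WB-1$, the claim forbids $AB$ messages, although the smallest size is about $\delta^{-1/2}$ and $L=O(\log W)$.

For $L$, take $A=B+1$ and $B\ge W\ge3$, so that $\delta=1$. We use an argument familiar from the dissection of rectangles.⁷ If $AB$ messages pass, the inner matrix $\sum_iF_i\otimes J_i$ and its inverse both have nonnegative integer entries, so it is a permutation matrix. Let $\alpha_i>0$ be the sum of the entries of $F_i$, where $i$ runs over the records occurring on the middle branch. Each $J_i$ has row and column sums 0 or 1, and $\sum\alpha_iJ_i$ has all column sums $A$ and all row sums $B$.

Consider the equations saying that $\sum\xi_iJ_i$ has all row sums 1 and all column sums $\lambda$. They are solvable, they have coefficients $0,\pm1$ in at most $W+1$ unknowns, and they force $\lambda=A/B$. By Cramer's rule, $B\le(W+1)!$. So an exact transfer can fail when the smallest size is of order $L/\log L$. For these same values of $A$ and $B$, full rank is reached already with $W=2$.⁶ Procedures are thus strictly more limited than tensors.

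The conversion also shows that every equality proved here holds for the rank of the tensor network, with tensors of zeros and ones. One instance is that of sizes $hq_e$, with the $q_e$ fixed and $h$ a large integer. Each margin is then a fixed multiple of an integer power of $h$, so Theorem 2 applies with $\delta$ fixed and $L=O(\log h)$. The minimum cut-set is therefore attained by a procedure at block length 1. The resulting statement about ranks is the one conjectured by Cui *et al.*³ ⁴

We turn finally to one-directional branches, for which Theorem 1 is false. In Fig. 1, direct the outer branches from left to right and the middle branch from $a$ to $b$. Take $A=3$, $B=2$, and any $W\ge2$, so that $Q=6$. If $r$ is the remainder of $3^n$ on division by $2^n$, then

$$M_n=6^n-r\,(2^n-r). \tag{3}$$

Since $r$ is odd, $M_n<6^n$ at every block length. The case $n=1$ was observed by Cui, Ji, Yu, and Zeng.³

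To prove (3), sort the $3^n$ possible records entering $a$ into $2^n$ classes, according to the record sent from $a$ to $t$. A class with $c$ members accounts for at most $\min(3^n,2^nc)$ messages. This function of $c$ is concave, so the total is greatest when the classes are as nearly equal as possible. The $r$ larger classes then give $3^n$ messages each, and the others give $3^n-r$ each. The bound is reached by having $a$ tell $b$ the position of its record within the class, which takes at most $2^n$ values.

A little traffic against the arrows removes the obstruction. In any fixed network, with branches of either kind, $Q^n$ messages can be sent at every sufficiently large block length $n$ if each one-directional branch may carry $O(\log n)$ bits backward. These bits are counted in its record. To see this, repeat the proof of Theorem 2, counting in $q(S)$ only the branches that may be crossed out of $S$, and leaving idle the branches directed into $S$ when the network is divided. The margins of the two parts are as before, and the real flow in (1) obeys the arrows. Coordinates are passed over heavy branches only with the flow. All other traffic amounts to $O(k)=O(\log n)$ bits. We leave open which networks attain the minimum cut-set at a finite block length with no such traffic at all.

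---

¹ P. Elias, A. Feinstein, and C. E. Shannon, "A note on the maximum flow through a network," *IRE Trans. Inform. Theory*, vol. IT-2, pp. 117–119, 1956. The flow theorem was also proved by L. R. Ford, Jr. and D. R. Fulkerson, "Maximal flow through a network," *Can. J. Math.*, vol. 8, pp. 399–404, 1956.

² Counting records is a standard measure for two-party protocols. See E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge Univ. Press, 1997.

³ S. X. Cui, Z. Ji, N. Yu, and B. Zeng, "Quantum capacities for entanglement networks," arXiv:1602.00401, 2016. See Theorems 5 and 8, Section III, and Conjecture 11, which is proved there for the bridge.

⁴ S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton, "Quantum max-flow/min-cut," *J. Math. Phys.*, vol. 57, 062206, 2016. See Theorem 3.8 and Proposition 3.10 of arXiv:1508.04644.

⁵ M. B. Hastings, "The asymptotics of quantum max-flow min-cut," arXiv:1603.03717, 2016.

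⁶ F. Gesmundo, V. Lysikov, and V. Steffan, "Quantum max-flow in the bridge graph," *Transformation Groups*, 2024. See Corollary 1.2 and Theorem 1.5 of arXiv:2212.09794.

⁷ M. Dehn, "Über Zerlegung von Rechtecken in Rechtecke," *Math. Ann.*, vol. 57, pp. 314–332, 1903; R. Kenyon, "Tiling a rectangle with the fewest squares," *J. Combin. Theory Ser. A*, vol. 76, pp. 272–291, 1996.
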